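# A short proof of NP-completeness for the feasibility of the Multimode Set Covering Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short proof of a theorem of Colombo, Cordone and Lulli: deciding the feasibility of the *Multi-Mode Set Covering Problem* is $\mathcal{NP}$-complete, even with two modes. The reduction starts from ordinary satisfiability and follows the idea of the dual-rail encoding. The columns are the literals. One mode selects a true literal in each clause, and the other selects a false literal for each variable. The proof needs no auxiliary formula, no auxiliary column and no case analysis. Adding one column recovers the corollary that no polynomial algorithm has an approximation guarantee, unless $\mathcal{P}=\mathcal{NP}$.

## 1 Introduction

In the *Set Covering Problem* (*SCP*), each column of a set $J$ covers some rows of a set $I$, and one looks for a cheapest selection of columns that leaves no row uncovered. The *Multi-Mode Set Covering Problem* (*MM-SCP*), due to Colombo, Cordone and Lulli [3], asks for one such selection for each *mode* in a set $M$. The selections compete for the columns, because column $j$ can serve at most $b_j$ modes. We call $b_j$ its *capacity*.

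Let $a_{ijm}$ be 1 if column $j$ covers row $i$ in mode $m$, and 0 otherwise. Let $x_{jm}=1$ mean that column $j$ is used in mode $m$, at cost $c_{jm}$. The problem reads

$$\min f=\sum_{j\in J}\sum_{m\in M}c_{jm}x_{jm} \tag{1a}$$

$$\sum_{j\in J}a_{ijm}x_{jm}\ge 1 \qquad i\in I,\ m\in M \tag{1b}$$

$$\sum_{m\in M}x_{jm}\le b_j \qquad j\in J \tag{1c}$$

$$x_{jm}\in\{0,1\} \qquad j\in J,\ m\in M. \tag{1d}$$

An instance is *feasible* if (1b)–(1d) have a solution. Theorem 1 of [3] states that recognizing the feasible instances is $\mathcal{NP}$-complete, already for $|M|=2$ (see [5] for a later review of multimode problems). We reprove this statement in full.

The only result we assume is the $\mathcal{NP}$-completeness of *SAT* [4, 7]. An instance of *SAT* consists of a nonempty set of Boolean variables and a nonempty family of clauses, each of which is a set of literals. The question is whether some truth assignment makes at least one literal true in every clause.

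### Taxonomy

With two modes and unit capacities, a feasible solution is a pair of disjoint sets of columns, each covering all rows in its own mode. This relates the problem to three known notions.

The *set splitting* problem, or hypergraph 2-colouring, corresponds to the case in which both modes have the same matrix. It is $\mathcal{NP}$-complete by a result of Lovász [8].

The *monotone SAT* problem allows only clauses whose literals are all positive or all negative. These two kinds of clause correspond to the covering constraints of the two modes. The problem is $\mathcal{NP}$-complete by a result of Gold [6]. The theorem follows from either Lovász's result or Gold's by a change of vocabulary, but all the work is then left to the citation. We use neither.

The *dual-rail encoding* of a formula introduces one variable for each literal and forbids two opposite literals from both being selected, without requiring either of them. It goes back to Bryant et al. [1], and it is known to preserve satisfiability (see, e.g., [9]). This is the idea behind our reduction. The use of one column per literal is also present in [3]. Our contribution is the observation that one mode, together with the capacities, can express the dual-rail prohibition while the other expresses the clauses. Half of the covering constraints in [3], and the argument built on them, can therefore be deleted.

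### Structure of the paper

Section 2 proves the theorem and its corollary on approximation. Section 3 compares the proof with the earlier reductions, and Section 4 concludes.

## 2 Computational complexity and problem properties

With a single mode, feasibility is tested by selecting every column of positive capacity. A second mode changes this, since the columns it needs may be lost to the first. We use it to take one literal of each variable away from the clauses.

**Theorem 1** (Colombo, Cordone and Lulli [3]) *The feasibility problem for the* MM-SCP *is $\mathcal{NP}$-complete. It remains so when $|M|=2$ and all capacities equal 1.*

**Proof.** The problem is in $\mathcal{NP}$, since (1b)–(1d) can be checked in polynomial time for a given $x$.

Given a *SAT* instance, take a column of capacity 1 for each of the two literals $\xi,\bar\xi$ of each variable. Take a row for each pair $(C,\xi)$ consisting of a clause and a variable. Row $(C,\xi)$ is covered

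- in mode 1, by exactly the literals of $C$;
- in mode 2, by exactly $\xi$ and $\bar\xi$.

The construction takes polynomial time, and the costs are irrelevant.

Given a satisfying assignment, use the true literals in mode 1 and the false literals in mode 2. Each column is used once, each clause has a true literal, and each variable has a false literal. Hence this solution is feasible.

Conversely, a feasible solution uses at least one literal of each variable in mode 2. Choose one such literal for each variable and make it false. This defines a truth assignment in which every false literal is used in mode 2. Since the capacities are 1, every literal used in mode 1 is true. Each clause contains a literal used in mode 1, so the assignment is satisfying. ■

The inapproximability result of [3] follows by the same zero-cost device used there, with one extra column in place of two. An algorithm has *approximation guarantee* $\alpha(\cdot)$ if, on every feasible instance of size $d$ and optimal cost $f^*$, it returns a feasible solution of cost at most $\alpha(d)f^*$.

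**Corollary 1** *Unless $\mathcal{P}=\mathcal{NP}$, no polynomial algorithm for the* MM-SCP *has an approximation guarantee, whatever the function $\alpha$. This holds even with two modes, unit capacities and costs in $\{0,1\}$.*

**Proof.** Add to the instance above a column $z$ of capacity 1 that covers every row in mode 1 and no row in mode 2. Let $c_{z1}=1$, and let all other costs be 0. The new instance is feasible: use $z$ in mode 1 and all literals in mode 2.

A solution of cost 0 covers no row by means of $z$. By the proof of Theorem 1, therefore, $f^*=0$ if and only if the formula is satisfiable. An algorithm with a guarantee returns a solution of cost 0 exactly in that case, so it decides *SAT*. ■

We add two observations on the construction, neither of which is needed above.

**Remark 1** *For a formula with $n$ variables and $r$ clauses, the instance of Theorem 1 has at most $n+r$ distinct covering constraints, and $\max\{n,r\}$ rows suffice to impose them.*

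**Proof.** The constraint of row $(C,\xi)$ depends only on $C$ in mode 1, and only on $\xi$ in mode 2. It is thus enough to keep $\max\{n,r\}$ pairs among which every clause and every variable appears. ■

The central step of the proof in [3] shows that every feasible solution uses opposite literals in opposite modes. Our proof does not rely on this property even implicitly, for it fails in our instances.

**Remark 2** *A feasible solution of the instance of Theorem 1 may use two opposite literals in the same mode.*

**Proof.** For the single clause $\{\xi_1,\xi_2\}$, use $\xi_1$ in mode 1 and $\bar\xi_1,\xi_2,\bar\xi_2$ in mode 2. ■

## 3 Comparison

We compare the proof with the three other routes to the theorem that we know. To count all the work, each is followed back to a *SAT* instance with $n$ variables and $r$ clauses.

**The original proof.** The reduction of [3] first builds an auxiliary formula, with a second copy of every variable and two rewritten versions of every clause. It then imposes four families of covering constraints, for the variables and for the clauses in each of the two modes. A case analysis shows that the four decision variables attached to a Boolean variable determine one another. Up to the names of the columns, our reduction retains only the clause constraints of mode 1 and the variable constraints of mode 2.

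**Through set splitting.** The standard reduction (see, e.g., [10]) adds a special element $e$ to the literals. The sets to be split are $\{\xi,\bar\xi\}$ for each variable and $C\cup\{e\}$ for each clause, and each set gives a constraint in both modes. The two sides of a splitting are interchangeable, so the proof must locate $e$ to decide which side means "false". In our reduction, mode 2 has that role from the outset. The set splitting route does have a by-product that ours lacks: hardness when the two modes share one matrix. This restriction is not part of the theorem in [3].

**Through monotone SAT.** Gold's transformation [6], as presented in [2], separates the positive and negative literals of a clause and links the two parts by a new variable. Applied to every clause, it gives an *MM-SCP* instance with one column per variable and one auxiliary column per clause. This is the shortest of the three routes. Its forward direction chooses the mode of each auxiliary column according to which part of the clause is satisfied. Its converse finds a true positive or a true negative literal according to which mode that column leaves unserved. Our reduction keeps each clause whole and never examines the signs of its literals.

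| Route | Columns | Distinct covering constraints (at most) | Auxiliary objects | Additional step in the proof |
|---|---|---|---|---|
| Original [3] | $2n$ | $2n+2r$ | a second formula | complementarity of columns and modes |
| Set splitting | $2n+1$ | $2n+2r$ | one special column | identification of the false side |
| Monotone *SAT* | $n+r$ | $2r$ | split clauses and $r$ extra columns | two cases for each clause |
| Section 2 | $2n$ | $n+r$ | none | none |

Table 1: Reductions from *SAT* to the feasibility of the two-mode *MM-SCP*.

## 4 Conclusion

We have derived the $\mathcal{NP}$-completeness of *MM-SCP* feasibility directly from *SAT*, using two modes and unit capacities. The inapproximability result, conditional on $\mathcal{P}\ne\mathcal{NP}$, follows with one more column. The earlier reductions represent every clause in both modes and need some device to reconcile the two representations. Assigning the clauses to one mode and the variables to the other makes any such device unnecessary.
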